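# Learning Metropolis Proposals with Stability & Complexity Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random walk Metropolis sampler is efficient only if its proposal covariance fits the target, and this matrix is commonly learned while the chain runs. The Robust Adaptive Metropolis (RAM) algorithm learns it from acceptance probabilities alone. Its fixed point was known to be unique for elliptically symmetric targets, and no bound on its learning time was available. This paper treats both questions for Gaussian proposals. For every log-concave target, the mean update of RAM is gradient ascent on a geodesically log-concave objective, whose maximizer is the only fixed point. If an unknown linear map gives the target condition number $\kappa$, the unmodified algorithm converges to this maximizer almost surely. It reaches accuracy $\epsilon$, in the objective and in total variation, in time polynomial in the dimension, $\kappa$, $1/\epsilon$, the initial energy and the *logarithm* of the mismatch between the initial proposal and the target.

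## 1 Introduction

Adaptive Markov chain Monte Carlo methods learn the parameters of a sampler from its own trajectory. The standard example is the proposal covariance of the random walk Metropolis algorithm [10], which acts as a preconditioner. The learning problem is a closed loop: a poor matrix gives a chain that does not mix, and that chain supplies the data for improving the matrix.

The RAM algorithm of Vihola [18] is a widely used method of this kind. It stretches the matrix along a proposed move whose acceptance probability exceeds a target value, and contracts it otherwise. It can therefore change scale exponentially fast in both directions, whereas a running empirical covariance can shrink only like $1/n$ [17].

The theory of RAM is much less complete. In [18] its fixed point is shown to be unique for elliptically symmetric unimodal targets, and it is observed that uniqueness can fail in general. The limit theorems of [13, 18] confine the eigenvalues of the matrix to a fixed interval, and stability without this restriction is put forward in [18] as a hypothesis. These results give no learning time.

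Finite-time guarantees exist for other schemes. Hird, Maire and Negrea [11] first estimate a preconditioner and then freeze it. For Langevin and Hamiltonian samplers, their learning cost is polynomial in the condition number *before* preconditioning. Rounding algorithms [15] depend on that number logarithmically, but use a purpose-built sequence of auxiliary targets.

This paper identifies the fixed point of RAM for every log-concave target. For targets that are well conditioned after an unknown linear map, it proves that RAM finds this point in polynomial time, on one trajectory, with its usual step sizes and no projection. The original conditioning enters only through its logarithm.

Section 2 introduces the algorithm and the results quoted from the literature. Section 3 studies the objective. Section 4 establishes stability under parameter updates, and Section 5 analyses the chain for a fixed parameter. Section 6 combines them into the main theorem. Sections 7 and 8 contain examples and conclusions.

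## 2 Background

Let $\pi\propto e^{-V}$ be a probability density on $\mathbb R^d$, and let $\alpha(x,v)=\min\{1,\pi(x+v)/\pi(x)\}$. Starting from $X_0$ and $\Gamma_0\succ0$, RAM draws $v_n\sim N(0,\Gamma_{n-1})$. It sets $X_n=X_{n-1}+v_n$ with probability $\alpha_n=\alpha(X_{n-1},v_n)$, and $X_n=X_{n-1}$ otherwise. It then updates

$$
\Gamma_n=\Gamma_{n-1}+\eta_n(\alpha_n-\alpha_*)\frac{v_nv_n^\top}{v_n^\top\Gamma_{n-1}^{-1}v_n},\qquad \eta_n=\min\{1,dn^{-\gamma}\}. \tag{1}
$$

We fix $\alpha_*\in(0,1/2)$ and $\gamma\in(0,1)$. The usual values are $0.234$ and $2/3$. Positive constants $c,C$ depend only on $\alpha_*,\gamma$ and may change between occurrences.

Write $\Gamma=SS^\top$. For a function $f$ of $\Gamma$, regarded as a function of $S$, define the symmetric matrix $\nabla f$ by
$$\langle\nabla f(S),A\rangle=\tfrac{d}{dt}f(Se^{tA})\big|_{t=0},\qquad A=A^\top .$$
The curves $Se^{tA}$ are called geodesics, and any two positive definite matrices are joined by one. We write $|\cdot|$ for the Euclidean and Frobenius norms.

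Let $U\sim N(0,I)$ and $u=U/|U|$. Let $\rho$ be independent of $U$, with $\rho^d$ uniform on $(0,1)$. Define

$$
\ell_x(S)=\mathbb E\,\alpha(x,SU),\qquad B_x(S)=d\,\mathbb E[\alpha(x,SU)uu^\top],\qquad F_x(S)=\mathbb E\,\ell_x(\rho S).
$$

Then $0\preceq B_x\preceq I$ and $\operatorname{tr}B_x=d\ell_x$. The averages of $\ell_x,B_x,F_x$ over $x\sim\pi$ are denoted $a,B,F$. In particular,
$$a(S)=\mathbb E\,g(SU),\qquad g(v)=\int\min\{\pi(x),\pi(x+v)\}\,dx .$$
The function $g$ is even and continuous, equals one at the origin and vanishes at infinity. A matrix is a *fixed point* if the mean of the update (1) under $\pi$ vanishes, that is, if $B=\alpha_*I$.

We use the following published results. Here $\mathcal N$ is the standard Gaussian measure, $\Psi(y)=\mathbb P(U_1\ge y)$, and a density is $m$-strongly log-concave if its negative logarithm is $m$-strongly convex.

- **(T1)** Marginals of log-concave functions are log-concave. A $1$-strongly log-concave law has covariance at most $I$ [5].
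- **(T2)** If $\mu$ is even and $1$-strongly log-concave, then $\operatorname{Var}_\mu f\le\frac12\mathbb E_\mu|\nabla f|^2$ for smooth even $f$ [6].
- **(T3)** For symmetric convex $E$, $1-\mathcal N(3E)\le(1-\mathcal N(E))^2$ [9].
- **(T4)** The map $E\mapsto-\Psi^{-1}(\mathcal N(E))$ is concave under Minkowski combinations of convex sets [7].
- **(T5)** Let a kernel $J$ be reversible for an $m$-strongly log-concave law, with $\|J(x,\cdot)-J(x',\cdot)\|_{\rm TV}\le1/2$ whenever $|x-x'|\le\delta$. Then its spectral gap is at least $c\min\{1,m\delta^2\}$ [1].
- **(T6)** If $\mathbb E(\sum_{i<k\le j}\xi_k)^2\le b(j-i)$ for all $0\le i<j\le N$, then $\mathbb E\max_{j\le N}(\sum_{k\le j}\xi_k)^2\le bN\log_2^2(2N)$ [16].
- **(T7)** For a stationary reversible chain with spectral gap $\delta$ and a centred $f$ with $|f|\le1$, $\mathbb P(|\sum_{i<k}f(X_i)|\ge y)\le2e^{-c\delta y^2/k}$ [14].

The results on the dynamics require one assumption.

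**Assumption 1.** The potential $V$ is $C^2$, and $Q\preceq\nabla^2V\preceq\kappa Q$ for some $Q\succ0$ and $\kappa\ge1$.

The algorithm knows neither $Q$ nor $\kappa$, and $Q$ may be arbitrarily ill-conditioned. Since (1) commutes with affine changes of variables, proofs under Assumption 1 take $Q=I$ and $\min V=V(0)=0$. Then $|x|^2\le2V(x)$, $|\nabla V|^2\le2\kappa V$ and $\pi(V)\le\pi(x\cdot\nabla V)=d$. With $s=\operatorname{tr}\Gamma$, we also have

$$
\ell_x\ge\tfrac12e^{-\kappa s/2},\qquad B_x\succeq\tfrac12(1-d\kappa s/2)I,\qquad a\le(1+s/4)^{-1/2}. \tag{2}
$$

The first two bounds follow from $\alpha(x,v)+\alpha(x,-v)\ge e^{-\kappa|v|^2/2}$. The third follows from $g(v)\le\int\sqrt{\pi(x)\pi(x+v)}\,dx\le e^{-|v|^2/8}$.

## 3 RAM as Gradient Ascent

We will show that RAM maximizes
$$H(S)=|\det S|\,\big(F(S)-\alpha_*\big),$$
which trades the volume of the proposal against its acceptance rate. The first lemma holds for any target.

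**Lemma 1.** We have $B_x=F_xI+\nabla F_x$. Consequently $\nabla H=|\det S|(B-\alpha_*I)$.

*Proof.* Let $\varphi(|y|)$ be the density of $U$. The density of $\rho U$ is $\psi(|y|)$, where $\psi(t)=d\int_t^\infty\varphi(r)\,dr/r$. Thus
$$F_x(Se^{tA})=e^{-t\operatorname{tr}A}\int\alpha(x,Sy)\,\psi(|e^{-tA}y|)\,dy .$$
Since $-t\psi'(t)=d\varphi(t)$, the derivative at zero is $\langle A,B_x\rangle-F_x\operatorname{tr}A$. $\square$

**Lemma 2.** Let $\pi$ be log-concave. Then:

1. $\log F$ is concave along geodesics, and $\nabla F\preceq0$;
2. $a<F\le2\sqrt a$, and $F\ge(1+\frac1{40d})a$ whenever $a\le1/2$.

*Proof.* By (T1), $g$ is log-concave. Hence $\mu(dy)\propto g(Sy)\mathcal N(dy)$ is even and $1$-strongly log-concave. Differentiating as in Lemma 1, the first two derivatives of $\log a(Se^{tA})$ at zero are
$$\langle A,\mathbb E_\mu yy^\top-I\rangle\qquad\text{and}\qquad\operatorname{Var}_\mu(y^\top Ay)-2\,\mathbb E_\mu|Ay|^2 .$$
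So $\nabla a\preceq0$ by (T1), and $\log a$ is concave along geodesics by (T2). The integrand in
$$F(Se^{tA})=\int_{-\infty}^0d\,e^{dr}a(Se^{rI+tA})\,dr$$
is therefore log-concave in $(r,t)$, and part 1 follows from (T1).

For part 2, put $p_y=\mathbb P(g(SU)>y)$. By (T3) and Jensen's inequality,
$$a(S/3)-a\ge\int_0^1p_y(1-p_y)\,dy\ge\operatorname{Var}g(SU).$$
Also $g(v/3)\ge g(v)^{1/3}\ge g(v)+\frac23g(v)(1-g(v))$. Since $a(1-a)=\mathbb E\,g(1-g)+\operatorname{Var}g$, we obtain $a(S/3)\ge a+\frac25a(1-a)$. Concavity of $\log a$ then gives
$$-\tfrac d{dt}\log a(e^tS)\big|_{t=0}\ge0.3\,(1-a).$$
Hence $F>a$. If $a\le1/2$, integrating this bound gives $a(\rho S)\ge(1+0.075/d)a$ for $\rho\le e^{-1/d}$. That event has probability $1/e$, so $F\ge(1+\frac1{40d})a$.

Finally, comparing Gaussian densities gives $a(\rho S)\le\min\{1,a\rho^{-d}\}$. Thus $F\le a(1+\log(1/a))\le2\sqrt a$. $\square$

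**Theorem 1.** For every log-concave density, RAM has exactly one fixed point $\Gamma_*$, and it is the unique maximizer of $H$. The set $\{H>0\}$ is geodesically convex, and $\log H$ is concave along geodesics in it.

*Proof.* The function $\log|\det S|$ is linear along geodesics, and $y\mapsto\log(e^y-\alpha_*)$ is increasing and concave. The second assertion thus follows from Lemma 2.

We have $H>0$ for small $S$, $H<0$ for large $|S|$, and $H\le|\det S|$. Positive superlevel sets are therefore compact, and a maximizer exists. It is a fixed point by Lemma 1. Conversely, a fixed point has $F>a=\alpha_*$. It is thus a critical point of $\log H$, and hence a maximizer.

If there were two maximizers, $H$ would be constant on the geodesic segment joining them. Its representation by Gaussian integrals shows that $t\mapsto H(Se^{tA})$ is real analytic. So $H$ would be constant on the whole geodesic, contradicting compactness. $\square$

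**Remark 1.** Inequalities of the type (T2) were applied to extremal positions of convex bodies by Bobkov [4] and by Artstein-Avidan and Katzin [3]. Lemma 1 makes that idea applicable to RAM.

### 3.1 Quality of the Learned Proposal

Call $\Gamma$ *tuned* if $|B-\alpha_*I|\le\alpha_*(1-2\alpha_*)/(200d)$. Lemmas 1 and 2 then give

$$
-\nabla F=FI-B\succeq\frac{\alpha_*}{100d}I. \tag{3}
$$

**Lemma 3.** Let $\Gamma$ be tuned, and let $\mathcal E=\{Sy:|y|\le1\}$.

1. If $\pi$ is log-concave, then $c\,\mathcal E\subset\{v:g(v)\ge\alpha_*/2\}\subset Cd\,\mathcal E$.
2. Under Assumption 1, $\operatorname{tr}(Q\Gamma)\le C$ and $\Gamma\succeq c\,Q^{-1}/(\kappa^2d\log^2(2d\kappa))$.

*Proof.* The symmetric convex set $\{y:g(Sy)\ge\alpha_*/2\}$ has Gaussian measure at least $a-\alpha_*/2\ge c$. It thus lies in no thin slab, and contains a ball of radius $c$.

Now let $v\ne0$ satisfy $g(v)\ge\alpha_*/2$. Since $1-g$ is the total variation distance between translates of $\pi$, and $g$ is log-concave,
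$$|g(w+tv)-g(w)|\le1-g(tv)\le|t|\log(2/\alpha_*),\qquad|t|\le1 .$$
With $e=S^{-1}v/|S^{-1}v|$, this gives $|e^\top\nabla F\,e|\le C/|S^{-1}v|$. Part 1 follows from (3).

For part 2, (2) gives $c/\kappa\le s\le C$. Take $S$ symmetric, and let $e$ be a unit eigenvector for the smallest eigenvalue $\mu$ of $\Gamma$. We may assume $\mu\le s/2$. Write $\rho SU=te+v$, where $t=\rho\sqrt\mu\,(e\cdot U)$.

Let $Y\sim\pi$, $Z=\partial_eV(Y)$ and $D_w=V(Y)-V(Y-w)$. Then $\partial_eg(w)=-\mathbb E[Z\mathbf 1_{D_w>0}]$ for $w\ne0$. Given $(\rho,v)$, the variable $t$ is centred, so
$$e^\top\nabla F\,e=\mathbb E\big[t\,(\partial_eg(v+te)-\partial_eg(v))\big].$$

Three estimates control this difference.

- Integrating $V(y-re)\le V(y)-r\partial_eV(y)+\kappa r^2/2$ gives $\mathbb Ee^{rZ}\le e^{\kappa r^2/2}$.
- Smoothness gives $|D_{v+te}-D_v|\le|t|(|Z|+\kappa|v|+\kappa|t|)$.
- On lines parallel to $v$, the slope of $D_v$ is at least $|v|$, and the conditional density of $Y$ is at most $\sqrt{\kappa/2\pi}$. So $\mathbb P(|D_v|\le y)\le\sqrt\kappa\,y/|v|$.

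Put $\Lambda=\log(2d\kappa)$ and truncate $|Z|$ at $C\sqrt{\kappa\Lambda}$. For any prescribed $c'>0$ and a suitable $C$, we obtain
$$|\partial_eg(v+te)-\partial_eg(v)|\le c'/d+C\kappa^{3/2}\Lambda\min\{1,|t|/|v|\}+C\kappa^2\Lambda|t| .$$
The Laplace transform of $|v|^2/\rho^2$ gives $\mathbb P(|v|\le y\rho\sqrt{s-\mu})\le2y$. Hence $\mathbb E[|t|\min\{1,|t|/|v|\}]\le C\sqrt\kappa\,\mu\log(2+1/\mu)$. For small $c'$, (3) yields $c/d\le\kappa^2\Lambda\mu\log(2+1/\mu)$, which proves the claim. $\square$

## 4 Stability with Parameter Updates

Assumption 1 is in force in Sections 4–6. While $\Gamma$ is badly conditioned, the chain may mix far more slowly than the matrix changes, so averaging over $\pi$ is not justified. We use instead a Lyapunov function that adds a state term to a parameter term. Such functions appear in [2] for controlled Markov chains, with a weight depending on the step size, and in [8] for controllers updated online.

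Divide time into blocks. Block $j$ starts at time $n_j$, has length $L_j=\lfloor\eta_{n_j}^{-3/5}\rfloor$, and has *duration* $\tau_j=\eta_{n_j}L_j/(2d)$. Within a block we drop the index and restart time at zero. The matrix $\Gamma=SS^\top$ is the one at the start of the block, and a bar denotes an average over $x=X_0,\dots,X_{L-1}$. The law of the Metropolis chain with $\Gamma$ held fixed is $\mathbb P^\circ$.

The symbol $\mathsf P$ stands for a quantity $(2d\kappa)^C$, and $O(y)$ for a quantity of norm at most $\mathsf Py$. Statements about blocks assume $L\ge\mathsf P$ and are conditional on the past. An event is *overwhelming* if it fails with probability at most $C\exp(-L^c)$.

Every martingale below has at most $4L$ increments, with conditional sub-exponential norms at most $\mathsf P$. By Bernstein's inequality, its partial sums are overwhelmingly at most $L^{0.6}$.

**Lemma 4.** If $E$ depends on the next $4L$ proposals and decisions, then
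$$\mathbb P(E)\le2\,\mathbb P^\circ(E)^{0.9},\qquad|\mathbb P(E)-\mathbb P^\circ(E)|\le\mathsf PL^{-1/6}.$$
Overwhelmingly, the matrix at the end of the block has a square root $Se^{\tau M}$ with $M$ symmetric and

$$
M=\overline{B_x}-\alpha_*I+O(L^{-1/3}). \tag{4}
$$

*Proof.* For $k\le4L$, the eigenvalues of $S^{-1}\Gamma_kS^{-\top}$ are within $C\eta L$ of one. The likelihood ratio $d\mathbb P/d\mathbb P^\circ$ is a product of $4L$ ratios of Gaussian densities. Each has conditional tenth moment at most $\exp(Cd\eta^2L^2)$ under $\mathbb P^\circ$. The product thus has tenth moment at most $\exp(CdL^{-1/3})$. Hölder's inequality gives both comparisons.

Summing (1), with $u_k=S^{-1}v_k/|S^{-1}v_k|$, gives
$$S^{-1}\Gamma_LS^{-\top}=I+\eta\sum_{k\le L}(\alpha_k-\alpha_*)u_ku_k^\top+O(\eta^2L^2).$$
Under $\mathbb P^\circ$, the $k$th summand has conditional mean $(B_{X_{k-1}}-\alpha_*I)/d$. This proves (4). $\square$

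Put $\lambda=1/\operatorname{tr}\Gamma^{-1}$ and $s_0=(1-2\alpha_*)/(2d\kappa)$. The parameter term is $\Phi=K\Phi_1+\Phi_2$, where
$$\Phi_1=\tfrac12\log\frac{(\det\Gamma)^{1/d}}\lambda,\qquad\Phi_2=\tfrac12\log\Big(\frac s{s_0}+\frac{s_0}s\Big).$$
Both functions are nonnegative, and their first two derivatives along geodesics with $|A|=1$ are bounded by a constant. With the trace-one matrices $A_-=\lambda S^{-1}S^{-\top}$ and $A_+=S^\top S/s$,
$$\nabla\Phi_1=I/d-A_-,\qquad\nabla\Phi_2=\frac{s^2-s_0^2}{s^2+s_0^2}A_+ .$$

Call a block *calm* if $V(X_k)\ge V(X_0)-L^{1/4}$ for all $k\le L$. Call it *central* if $\lambda\ge\lambda_0$, $s\le s_1$ and $V(X_0)\le2L^{1/4}$.

**Lemma 5.** One can choose $K,\lambda_0^{-1},s_1\le\mathsf P$ so that, overwhelmingly:

1. $V(X_k)\le V(X_i)+L^{1/20}$ for all $0\le i\le k\le L$;
2. if the block is calm and not central, then $\langle\nabla\Phi,\overline{B_x}-\alpha_*I\rangle\le-c$.

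*Proof.* By Lemma 4 we may work under $\mathbb P^\circ$. Let $q_{\max}$ be the maximum of the proposal density. Start from $x$, and restrict to the event that the first move occurs at a specified step. At that step the state has density at most $q_{\max}\pi(y)/\pi(x)$, and invariance of $\pi$ preserves this bound afterwards. Overwhelmingly, all $|S^{-1}v_k|$ are at most $L$, so the chain stays in a set of volume at most $(2L^2)^d/q_{\max}$. The union bound $(L+1)^3(2L^2)^d\exp(-L^{1/20})$ proves part 1.

For part 2, let $y=x+SU$, $\Delta=V(y)-V(x)$ and $\alpha=\alpha(x,SU)$. Define
$$\ell_x^+=\mathbb E[\alpha\mathbf 1_{\Delta>0}],\qquad h_x=\mathbb E[\alpha\Delta_+].$$
By Cauchy–Schwarz, $h_x\le(\ell_x^+)^{1/2}$.

*Step 1: the drift of $\Phi_1$.* The ratio $w=\psi/\varphi$ from Lemma 1 equals $w(t)=d\int_0^\infty e^{-r}(t^2+2r)^{-1}dr$. Hence $d/(t^2+2)\le w(t)\le d/t$. Differentiating $\alpha$ gives
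$$\langle A,\nabla F_x\rangle=-\mathbb E\big[w(|U|)\,\alpha\mathbf 1_{\Delta>0}\,\nabla V(y)\cdot SAU\big].$$
For $A=I$, convexity and Cauchy–Schwarz give $d(F_x-\ell_x)\ge\mathbb E[w\alpha\Delta_+]\ge h_x^2/2$. For $A=A_-$, the bound $|SA_-U|\le\sqrt\lambda|U|$ gives

$$
|\langle A_-,\nabla F_x\rangle|\le d\sqrt{2\kappa\lambda}\,\big(\ell_x^+\sqrt{V(x)}+1\big). \tag{5}
$$

By Lemma 1,

$$
\langle\nabla\Phi_1,B_x-\alpha_*I\rangle=\ell_x-\langle A_-,B_x\rangle\le-\frac{h_x^2}{2d}+|\langle A_-,\nabla F_x\rangle|. \tag{6}
$$

*Step 2: the error term in a calm block.* Fix $z$ and put $b=S^{-1}(x-z)$. Gaussian integration by parts and convexity give
$$
\begin{aligned}
\mathbb E[\alpha(|b+U|^2-|b|^2)]&\le2\,\mathbb E[\alpha\,U\cdot(b+U)]\\
&=2d\ell_x-2\,\mathbb E[\alpha\mathbf 1_{\Delta>0}\nabla V(y)\cdot(y-z)]\\
&\le2d-2\ell_x^+(V(x)-V(z)).
\end{aligned}
$$
The function $N(x)=(r^2+|S^{-1}(x-z)|^2)^{1/2}$ therefore has conditional mean increment at most $[d-\ell_x^+(V(x)-V(z))]/N(x)$. Its increments are bounded by $|U|$.

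Take first $z=X_0$ and $r=L^{3/4}$. In a calm block, summation gives $|S^{-1}(X_L-X_0)|\le2L^{3/4}$.

Take next $z=0$ and $r=\lambda^{-1/2}$. Now $1\le\sqrt\lambda N\le\sqrt{1+2V}$, and the displacement bound gives $N(X_0)-N(X_L)\le2L^{3/4}$. Summing again, and using $V/\sqrt{1+2V}\ge(\sqrt V-1)/2$, yields

$$
\sqrt\lambda\;\overline{\ell_x^+\sqrt{V(x)}}\le3d\sqrt\lambda+6L^{-1/4}. \tag{7}
$$

*Step 3: acceptances force uphill moves.* As a function of $U$, $\Delta$ has second derivative at least $s/d$ along the top right singular vector of $S$. It follows that $\mathbb P(|\Delta|\le t)\le2\sqrt{td/s}$, and hence $\ell_x^+\le2\sqrt{d/s}$.

The increments of $V(X_k)$, truncated below at $-1$, have conditional mean $h_x-\mathbb E\min\{\Delta_-,1\}$. In a calm block they sum to at least $-L^{1/4}$. So the block average of $\mathbb E[\alpha\min\{|\Delta|,1\}]$ is at most $2\bar h+2L^{-0.4}$, and

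$$
\bar\ell\le2\sqrt{td/s}+(2\bar h+2L^{-0.4})/t,\qquad0<t\le1. \tag{8}
$$

*Step 4: the constants.* Put $\ell_0=\alpha_*/(2d)$. The drift $\langle\nabla\Phi_2,\overline{B_x}-\alpha_*I\rangle$ is always at most one. By (2), it is at most $-c$ if $s\le s_0/2$. It is also at most $-c$ if $\bar\ell\le\ell_0$, since then $s>2s_0$ by (2) and $\overline{B_x}\preceq\alpha_*I/2$.

In the remaining case, (8) with $t=\ell_0^2s_0/(32d)$ gives $\bar h\ge h_0:=t\ell_0/8$. Set $K=4d/h_0^2$. By (5)–(7), the drift of $K\Phi_1$ in any calm block is at most
$$-2(\bar h/h_0)^2+CKd^2\sqrt\kappa\,(\sqrt\lambda+L^{-1/4}).$$
This proves part 2 for $\lambda<\lambda_0$, with a suitable $\lambda_0\ge1/\mathsf P$.

Finally let $\lambda\ge\lambda_0$, so that $s\ge\lambda_0$. As the block is not central, either $s>s_1$ or $V(X_0)>2L^{1/4}$. In the first case $\overline{\ell^+}\le2\sqrt{d/s_1}$. In the second, (7) gives $\overline{\ell^+}\le\mathsf PL^{-1/8}$. For a sufficiently large $s_1\le\mathsf P$, (8) then makes $\bar\ell\le\ell_0$ and makes $K\bar\ell$ smaller than any prescribed constant. The drift of $K\Phi_1$ is at most $K\bar\ell$ by the identity in (6), so the negative drift of $\Phi_2$ prevails. $\square$

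We enlarge $s_1$ if necessary so that, by (2), $s\ge s_1$ implies $a\le\ell_0$.

**Theorem 2.** Let $W_j=\Phi(\Gamma_{n_j})+\eta_{n_j}^{19/40}V(X_{n_j})$. Overwhelmingly, $W_{j+1}\le W_j-c\tau_j$ if block $j$ is not central, and $W_{j+1}\le\mathsf P$ if it is.

*Proof.* The weight $\eta^{19/40}$ is nonincreasing in time and has order $d\tau L^{-1/8}$. By (4), $\Phi$ increases by at most $\mathsf P\tau$ in any block.

If the block is not calm, Lemma 5(1) shows that $V$ ends at least $L^{1/4}/2$ below its initial value. Then $W$ changes by at most $\tau(\mathsf P-cL^{1/8})$. If the block is calm and not central, (4) and Lemma 5 bound the change by $\tau(-c+\mathsf PL^{1/20-1/8})$. If it is central, then $W_j\le\mathsf P$ and the change is at most one. $\square$

## 5 Averaging with a Fixed Parameter

Even in a central block, $\ell_x$ can be exponentially small in $\kappa$. To obtain polynomial bounds we study the chain of accepted moves, as is done for the speedy walk in [12], and control the waiting times separately.

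Let $P$ be the Metropolis kernel, and let $J$ be $P$ conditioned on moving. The kernel $J$ is reversible for $\nu=\ell\pi/a$. The Gaussian kernel and $\min\{\pi(x),\pi(y)\}$ are positive semidefinite kernels, and so is their product. Hence $J$ and $P$ are positive operators.

**Lemma 6.** The spectral gap of $J$ is at least $1/G$, where $G=C(1+s)(1+\kappa s)^2/\lambda_{\min}(\Gamma)$. Moreover,
$$\|J^{k+1}(x,\cdot)-\nu\|_{\rm TV}\le2\lambda^{-d/4}e^{(V(x)+\kappa s)/2}e^{-k/G}.$$

*Proof.* The density $\nu$ is proportional to the $x$-marginal of
$$\exp\big(-\max\{V(x),V(x+SU)\}-|U|^2/2\big).$$
Since $|x+SU|^2+|U|^2\ge|x|^2/(1+s)$, (T1) shows that $\nu$ is $(1+s)^{-1}$-strongly log-concave.

Put $b=S^\top\nabla V(x)$ and $\chi(t)=\mathbb E\min\{1,e^{t-V(x+SU)}\}$. The function $\chi$ is log-concave and at most one. The event $\{b\cdot U\le-|b|,\ |SU|^2\le20s\}$ has probability at least $0.1$, so $\chi(V(x)-|b|)\ge0.1e^{-10\kappa s}$. Concavity of $\log\chi$ gives
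$$|b|\,J(x,\{V>V(x)\})=|b|\,(\log\chi)'(V(x))\le3+10\kappa s .$$

Now move $x$ in a direction $Se$ with $|e|=1$. The score of $J(x,\cdot)$ is the centred version of $e\cdot U+(b\cdot e)\mathbf 1_{\Delta>0}$. By (T1), its first term has variance at most one. Therefore
$$\|J(x,\cdot)-J(x',\cdot)\|_{\rm TV}\le(4+10\kappa s)|S^{-1}(x-x')|,$$
and (T5) gives the gap.

By (2), the density of $J(x,\cdot)$ with respect to $\nu$ is at most $4e^{\kappa s}q_{\max}/\pi(x)\le4\lambda^{-d/2}e^{V(x)+\kappa s}$. Contraction in $L^2(\nu)$ completes the proof. $\square$

**Remark 2.** The gap of $P$ is at least $\inf_x\ell_x/G$. By (2) and Lemma 3, for fixed $\kappa$ a tuned matrix gives a gap of order at least $1/(d\log^2(2d))$. Up to the logarithm, this is the order obtained in [1] when $Q$ is known.

The next lemma shows that a small average acceptance rate is visible along the accepted moves, and that otherwise long waits are rare.

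**Lemma 7.** There are universal constants $c_*\le1$ and $C$ such that $\nu(\ell)\le2a^{c_*}$ and $\pi(\ell^{-0.99})\le(2/a)^C$.

*Proof.* On $\mathbb R^{d+1}$ let $m(dx,dt)=e^{-t}dx\,dt/\int e^{-V}$. Let $E=\{(x,t):V(x)\le t\}$ and $p(x,t)=\mathbb P(V(x+SU)\le t)$. The restriction of $m$ to $E$ is a probability measure, under which $x\sim\pi$ and $p$ has conditional mean $\ell_x$. Fubini's and Plancherel's theorems give
$$\int p\,dm=1,\qquad\int p^2\,dm\le\int_Ep\,dm=a .$$
By (T4) and (T1), the nondecreasing function $f(y)=m\{p\ge\Psi(y)\}$ is log-concave. By Markov's inequality, $f(y)\le a/\Psi(y)^2$.

Put $\delta=\nu(\ell)/2\in[a/2,1/2]$ and $y_0=\Psi^{-1}(\delta)\ge0$. Since $\int_Ep^2dm\ge\pi(\ell^2)=2a\delta$, and the set $\{p<\delta\}$ contributes at most $a\delta$, we have $f(y_0)\ge a\delta$.

Comparing the bounds at $y_0$ and $2y_0+1$ shows that $\log f$ has slope at most $C(y_0+1)$ beyond $2y_0+1$. Thus $f(y)\le a\exp(C(y_0+1)(y_0+1+y))$ for $y\ge0$. For $q\in\{0.01,1\}$,
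$$\int p^q\,dm\le f(0)+\sum_{k\ge0}f(k+1)e^{-qk^2/2}\le ae^{C(y_0+1)^2}\le a\delta^{-C}.$$
The choice $q=1$ proves the first claim.

For the second, $p^{-0.99}$ is convex in $x$ by (T1). Two applications of Jensen's inequality give
$$\pi(\ell^{-0.99})\le\int_E\mathbb E\,p(x+SU,t)^{-0.99}\,dm=\int p^{0.01}\,dm\le(2/a)^C.\qquad\square$$

Call a block *admissible* if $s\le2s_1$, $\lambda\ge L^{-c_0}$ and $V(X_0)\le L^{4/5}$. Let $\sigma$ be the time of the $\lceil L^{0.9}\rceil$-th accepted move.

**Lemma 8.** There are $c_0,c_1>0$ such that the following hold for an admissible block.

1. With $\mathbb P^\circ$-probability at least $1-L^{-0.9}$, for all $k\le4L$,
$$\sum_{i<k}B_{X_i}=(k-\sigma)_+B+O(L^{1-c_1}),$$
and the first $k$ steps contain $(k-\sigma)_+a+O(L^{1-c_1})$ accepted moves. For $L\ge e^{\mathsf P}$ this event is overwhelming.
2. If $a\ge\alpha_*^2/4$ and $k\ge2L$, then $\|P^k(X_0,\cdot)-\pi\|_{\rm TV}\le\mathbb P^\circ(\sigma>L)+O(L^{-0.01})$.

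*Proof.* Take $c_0\le10^{-3}$. We have $G\le L^{2c_0}$, so Lemma 6 puts the law of $X_\sigma$ within $\exp(-L^{0.8})$ of $\nu$.

The number of accepted moves differs from $\sum_i\ell_{X_i}$ by a martingale. It therefore suffices to prove the matrix statement in part 1, and the steps before $\sigma$ contribute $O(L^{0.9})$ to it. We distinguish two cases.

*Case $a\ge L^{-c_0}$.* Let $|f|\le1$ and $\pi(f)=0$. With inner products and norms in $L^2(\pi)$, define
$$r_t=\langle f,(I-P+1/t)^{-1}f\rangle=\sup_\xi\big\{2\langle f,\xi\rangle-\langle\xi,(I-P)\xi\rangle-\|\xi\|^2/t\big\}.$$
Put $\xi_0=\xi-\nu(\xi)$. Lemma 6 gives $\langle\xi,(I-P)\xi\rangle\ge\pi(\ell\xi_0^2)/G$. Also $\|\xi_0\|^2\le4\|\xi\|^2/a$ and $\langle f,\xi\rangle=\langle f,\xi_0\rangle$. For small enough $c_0$ and $t\le4L$, Lemma 7 gives
$$r_t\le\frac{4G}a\,\pi\Big(\frac1{\ell+1/t}\Big)\le\frac{4G}a\,t^{0.01}(2/a)^C\le L^{0.02}.$$
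Since $\sum_{i<t}y^i\le2/(1-y+1/t)$ on $[0,1]$, the spectral theorem yields

$$
\mathbb E_\pi\Big(\sum_{i<t}f(X_i)\Big)^2\le4tL^{0.02},\qquad\|P^tf\|^2\le2L^{0.02}/t. \tag{9}
$$

Apply (T6) to the entries of $B_x-B$, and use $\nu\le\pi/a$. Started from $\nu$, all their partial sums are at most $L^{0.98}$, except with probability $L^{-0.91}$.

If $L\ge e^{\mathsf P}$, then (2) gives $\inf_x\ell_x\ge L^{-c_0}$. The present case then applies, $P$ has gap at least $L^{-3c_0}$, and (T7) makes the event overwhelming.

*Case $a<L^{-c_0}$.* Put $c_1=c_*c_0/2$ and $m=\lceil L^{1-c_1}\rceil$. For the chain started from $\nu$, each waiting time is at most $8L^{c_1}$ with probability at most $8L^{c_1}\nu(\ell)\le1/4$, by Lemma 7. If $m$ moves occur within $4L$ steps, at least half of the first $m$ waiting times are this short.

The waiting times are independent given the chain of accepted moves, so the number of short ones has variance at most $3Gm$. The event thus has probability at most $48G/m\le L^{-0.95}$. Outside it, both $\sum_{i<k}B_{X_i}$ and $kB$ are $O(L^{1-c_1})$. This proves part 1.

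For part 2, let $D(y)=\|P^L(y,\cdot)-\pi\|_{\rm TV}$. Distance to stationarity is nonincreasing in time, so it suffices to bound $\nu(D)$. Start from $y$ with $V(y)\le L^{0.01}$, and let $\sigma'$ be the time of the $\lceil L^{0.05}\rceil$-th move. By Lemma 6, the law of $X_{\sigma'}$ is within $\exp(-L^{0.03})$ of $\nu$. For $f$ as above, (9) gives
$$|P^Lf(y)|\le\mathbb P_y^\circ(\sigma'>L^{0.2})+\sum_{i\le L^{0.2}}\mathbb E_y^\circ|P^{L-i}f(X_{\sigma'})|\le\mathbb P_y^\circ(\sigma'>L^{0.2})+L^{-0.2}.$$
Integrate over $y\sim\nu$, using $\mathbb E_\nu^\circ\sigma'=\lceil L^{0.05}\rceil/a$ and $\nu(V>L^{0.01})\le dL^{-0.01}/a$. $\square$

## 6 Convergence with Parameter Updates

We can now state the main result. In the original coordinates, the size of the initial condition is
$$R=V(X_0)-\min V+\big|\log(Q^{1/2}\Gamma_0Q^{1/2})\big| .$$

**Theorem 3.** Suppose that Assumption 1 holds, and run (1) from any $X_0$ and $\Gamma_0\succ0$. Then $\Gamma_n\to\Gamma_*$ almost surely. Moreover, there is a constant $C=C(\alpha_*,\gamma)$ such that, for all $\epsilon\in(0,1)$ and
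$$n\ge\big(2d\kappa(1+R)/\epsilon\big)^C,$$
the following hold.

1. With probability at least $1-\epsilon$, the matrix $\Gamma_n$ satisfies $H\ge(1-\epsilon)\max H$ and $|B-\alpha_*I|\le\epsilon$.
2. The law of $X_n$ is within $\epsilon$ of $\pi$ in total variation.

*Proof.* Choose a time $n'$, polynomial in $2d\kappa/\epsilon$, such that the overwhelming events of Section 4 hold in all later blocks with probability at least $1-\epsilon/10$.

Each step increases $\Phi$ by at most $\mathsf P$ and $\mathbb EV(X_n)$ by at most one. Hence $W\le\mathsf P(1+R+n')/\epsilon$ at time $n'$, except with probability $\epsilon/10$. The total duration of the blocks up to time $n$ grows like $n^{1-\gamma}$. For $n$ as in the statement, Theorem 2 therefore gives $W_j\le\mathsf P$ for all blocks after time $n/2$. In particular,
$$V(X_{n_j})\le\mathsf PL_j^{19/24}\le L_j^{4/5}.$$

Let $L=\lfloor\eta_n^{-3/5}\rfloor$ and $T=L^{c_2}$, where $c_2=\min\{c_0,c_1,1-\gamma\}/4$. Consider the longest run of complete blocks just before time $n$ with total duration at most $T$. This window lies after $n/2$. It contains at most $\mathsf PTL^{2/3}$ blocks, all of length comparable to $L$. By Lemmas 4 and 8, the conclusion of Lemma 8(1) holds for every admissible block in the window, except with probability
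$$\mathsf PTL^{2/3-0.81}\le L^{-0.1}.$$

On these events, (4) becomes, for an admissible block,

$$
M=\theta B-\alpha_*I+O(L^{-c_1}),\qquad\theta=(1-\sigma/L_j)_+\in[0,1]. \tag{10}
$$

Call a block *active* if $\sigma\le L_j$. We have $|B_x(Se^{\tau M})-B_x(S)|\le\mathsf P\tau$ uniformly in $x$, by comparing the laws and directions of $U$ and $e^{\tau M}U$. Lemma 8(1) also covers the following block. So the block after an active admissible block satisfies (10) with $\theta=1$.

The rest of the proof of part 1 is deterministic.

*Step 1: admissibility.* Since $0\le W_j\le\mathsf P$, Theorem 2 gives a central block within the first $\mathsf P$ units of duration. We show by induction that all later blocks in the window are admissible.

If $s\ge s_1$, then $M\preceq0$ by (10). If $s\le2s_0$, then $M\succeq0$ by (2) and (4). Hence $s$ stays in $[1/\mathsf P,2s_1]$.

Put $y=\sqrt{s/\lambda}$, so that $\nabla\log y=A_+-A_-$. This matrix has trace zero, and $\nabla F\preceq0$. Averaging (5) over $\pi$ gives
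$$\langle\nabla\log y,\theta B-\alpha_*I\rangle=\theta\langle A_+-A_-,\nabla F\rangle\le|\langle A_-,\nabla F\rangle|\le\mathsf P/y .$$
As long as $y\le L^{c_1}$, it therefore grows by at most $\mathsf P\tau_j$ in block $j$. So $y\le\mathsf PT$ and $\lambda\ge1/(\mathsf PT^2)$ throughout, which closes the induction.

*Step 2: reaching $\{H>0\}$.* By (2), $\log F\ge-\mathsf P$. Differentiating the Gaussian density in the definition of $F$ bounds its $k$th derivative along unit geodesics, for $k=1,2$, by
$$C\,\mathbb E[g(\rho SU)(d+|U|^2)^k]\le CF\,(d+\log(1/F))^k .$$
The first two derivatives of $\log F$ are thus at most $\mathsf P$.

Lemma 1 gives $\operatorname{tr}\nabla F=-d(F-a)$, and hence $|\nabla F|^2\ge d(F-a)^2$. It follows that
$$\langle\nabla\log F,\theta B-\alpha_*I\rangle\ge\frac{d(F-a)}F(\alpha_*-\theta a).$$
Put $\zeta=(1-2\alpha_*)/(160d)$. By Lemma 2(2), the right side is at least $c/d$ whenever $F\le\alpha_*(1+2\zeta)$. After a further duration $\mathsf P$, we therefore have $F\ge\alpha_*(1+\zeta)$ for the rest of the window. Lemma 2(2) then gives $a\ge\alpha_*^2/4$.

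*Step 3: activity.* In an inactive block, $\theta=0$, and $\log|\det S|$ decreases at rate at least $\alpha_*/2$. By Step 1, this quantity stays in an interval of length $\mathsf P\log L$. An active block therefore occurs within a further duration $\mathsf P\log L$. Since $a\ge\alpha_*^2/4$, the count of moves in Lemma 8(1) shows that the next block is active too. So all remaining blocks are active and satisfy (10) with $\theta=1$. Their total duration is at least $T/2$.

*Step 4: ascent.* Let $D=\log\max H-\log H(S)$, and write $\Gamma_*=Se^{2A}S^\top$. Step 1 and Lemma 3 give $|A|\le\mathsf P\log L$. By Theorem 1, $D\le|A|\,|\nabla\log H|$. By Lemma 1,
$$B-\alpha_*I=(F-\alpha_*)\nabla\log H .$$
The first two derivatives of $\log H$ are at most $\mathsf P$ wherever $F\ge\alpha_*(1+\zeta/2)$. Hence
$$D_{j+1}\le D_j-\frac{\tau_jD_j^2}{\mathsf P\log^2L}+\mathsf P\tau_jL^{-c_1}.$$
At the end of the window, this gives $D\le\mathsf P(T^{-1}+L^{-c_1/2})\log^2L\le L^{-c}$. The incomplete block before time $n$ changes $D$ by $O(\eta L)$. The bound on the second derivative also gives $|B-\alpha_*I|^2\le|\nabla\log H|^2\le\mathsf PD$. This proves part 1.

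For part 2, choose $j$ with $2L_j\le n-n_j\le4L_j$. We have shown that, with probability at least $1-\epsilon/4$, block $j$ is admissible, has $a\ge\alpha_*^2/4$, and is active. The first two properties are determined at time $n_j$. When they hold, Lemmas 4 and 8(2) bound the distance from the conditional law of $X_n$ to $\pi$ by the conditional probability that the block is inactive, plus $O(L^{-0.01})$. Taking expectations proves part 2.

Finally, every block event used above is overwhelming once $L\ge e^{\mathsf P}$. By the Borel–Cantelli lemma, almost surely only finitely many of them fail. Starting the deterministic argument after the last failure shows that $H(\Gamma_n)\to\max H$. Positive superlevel sets of $H$ are compact and the maximizer is unique, so $\Gamma_n\to\Gamma_*$. $\square$

**Remark 3.** For $\epsilon\le c/d$, the matrix in Theorem 3 is tuned, so Lemma 3 and Remark 2 apply to it. The exponent $C$ is large and has not been optimized. The theorem is a guarantee for RAM as it is used, and does not improve on the running times of purpose-built samplers.

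## 7 Examples

### 7.1 Logistic Regression

Consider logistic regression with a design matrix $Z$ of full column rank and the prior $N(0,b(Z^\top Z)^{-1})$. Assumption 1 holds with $Q=Z^\top Z/b$ and $\kappa=1+b/4$, however collinear or badly scaled the columns are. For $\Gamma_0=I$, the term in $R$ that measures the initial proposal involves only the logarithms of the eigenvalues of $Q$.

### 7.2 The Cube

For the uniform law on $[0,1]^d$, we have $g(v)=\prod_i(1-|v_i|)_+$. Theorem 1 and symmetry give $\Gamma_*=r^2I$, where $(\mathbb E(1-r|U_1|)_+)^d=\alpha_*$. Thus $r$ has order $1/d$, while $g(e_1/2)=1/2$. The factor $d$ in Lemma 3(1) is therefore attained.

## 8 Conclusions

The mean update of RAM is gradient ascent on an explicit objective, which is geodesically log-concave with a unique maximizer for every log-concave target. For targets that are well conditioned after an unknown linear map, the algorithm finds this maximizer and samples the target in polynomial time, from any starting point and with no restriction on its matrix. The convergence proof uses Assumption 1. Extending it to all log-concave targets, including those with hard constraints, is not settled here.
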